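# Bayes consistency without Fisher consistency: multicategory support vector machines with one fixed kernel under bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Several widely used multicategory support vector machines (MSVMs) are not Fisher consistent, and much work has gone into replacing their losses. We show that changing the kernel is enough. There is a fixed continuous kernel, a sum of Gaussians, with which the Crammer–Singer, Weston–Watkins, one-versus-rest and reinforced angle-based ($\gamma<1$) machines all attain the Bayes error. This holds in every fixed dimension and for every distribution whose predictors have a bounded density. The convergence is uniform over regularization parameters in $[0,\bar\lambda_n]$ for any $\bar\lambda_n\to0$, so it includes the hard-margin machine. Under sufficiently weak regularization, it also holds for truncated hinge losses at every iterate of the difference convex algorithm started from the convex solution. In contrast, under standard deterministic tuning, no Sobolev kernel makes the Crammer–Singer machine consistent for all such distributions.

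**Keywords** Benign overfitting · Difference convex algorithm · Fisher consistency · Moreau envelope

**Mathematics Subject Classification** 62H30 · 62G20 · 90C25

## 1 Introduction

A classifier is Bayes consistent if its error tends to the smallest possible error as the sample grows. The binary support vector machine has this property with a universal kernel and suitable regularization [19]. With three or more classes, the natural extensions [4,18,22] are not Fisher consistent: a minimizer of the population loss need not identify the most probable class [14,20,26]. The same is true of the naive angle-based hinge loss [23].

The usual response has been to redesign the loss [12,24]. In particular, Zhang, Pham, Fu and Liu [25] proposed truncated hinge losses, aiming at Fisher consistency together with resistance to outliers, and computed them by the difference convex algorithm (DCA). Yet Fisher inconsistent machines often do very well in experiments [6,18]. Fisher consistency concerns the loss alone, and what matters in the end is whether the fitted machine reaches the Bayes error.

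Glasmachers [9] announced that the Crammer–Singer machine is universally consistent, and then stated in an erratum that it is not. Doğan, Glasmachers and Igel [6] proved consistency of some Fisher inconsistent machines in a special hyperparameter regime, with a kernel that changes with the sample size. Other positive results restrict the class probabilities [21,26].

We show that one fixed kernel, for example
$$K(x-x')=\sum_{j\ge0}(j+1)^{-2}\exp(-4^j|x-x'|^2),$$
makes all symmetric hinge-type machines with a mild margin property Bayes consistent. The predictors must have a bounded density, but the class probabilities may be arbitrary measurable functions. The regularization parameter may tend to zero at any rate, may depend on the data, and may equal zero. In the last case the machine fits every mislabeled observation and is still consistent.

The explanation is that these losses fail only through ties. The fine scales of the kernel act like a small diagonal term in the Gram matrix. This term replaces the loss by its Moreau envelope, which breaks the ties in favor of the most probable class.

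Parts of this mechanism are known. Adding a diagonal term is a classical way to smooth the hinge loss [3], and smooth losses preserve the order of class probabilities in many cases [26]. For least squares, the ridge induced by a long spectral tail underlies benign overfitting [1,13]. Spectra comparable to ours are identified as benign in [1,2,15], and [10] obtains consistent interpolation with spiked kernels that change with the sample size. Interpolation with the Laplace kernel is inconsistent in fixed dimension [17].

The main difficulty here is of a different kind. Under ordinary regularization, the scores that decide a tie can be far smaller than the approximation error of the fit, so convergence of the surrogate risk says nothing about them. We control them by a deterministic argument across spatial scales (Lemma 4), modeled on the Caccioppoli and Campanato methods of elliptic regularity [8].

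Section 2 describes the losses and the kernels, and Sect. 3 discusses computation. Section 4 states the results. Section 5 discusses their limits, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Review of multicategory hinge losses

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,k\}$, and put $p_y(x)=\mathrm{pr}(Y=y\mid X=x)$. Scores lie in $V$, which is either $\mathbb R^k$ or its sum-to-zero subspace. A function $f:\mathbb R^d\to V$ predicts a class with the largest score, with ties broken arbitrarily. Its error is $\mathrm{Err}(f)$, and the Bayes error is $\mathrm{Err}^*$. The angle-based framework is included, because its map $f\mapsto(\langle f,W_j\rangle)_{j\le k}$ is a multiple of an isometry onto the sum-to-zero subspace.

A *hinge-type loss* is a family of functions $\psi_y:V\to[0,\infty)$, each a maximum of finitely many affine functions, with nonempty zero sets $Z_y$. Given a kernel with Hilbert space norm $\|\cdot\|$, applied coordinatewise, the fitted machine is
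$$\hat f_\lambda=\operatorname*{argmin}_f\ \frac1n\sum_{i=1}^n\psi_{y_i}\{f(x_i)\}+\frac\lambda2\|f\|^2 . \tag{1}$$
The hard-margin machine $\hat f_0$ is the function of least norm with $f(x_i)\in Z_{y_i}$ for all $i$.

We use two conditions.

**(S)** The loss is unchanged when the same permutation is applied to the labels and the scores.

**(M)** There is $\mu>0$ with the following property. If $j\ne y$, $w_j=\max_{l\ne y}w_l$ and $w_y-w_j<\mu$, then $a_y-a_j\ge\mu$ for all $a\in-\partial\psi_y(w)$.

Condition (M) says that, when the margin is small, the loss pushes the true class above its strongest competitor. Both conditions hold for the following losses.

| Machine | $\psi_y(v)$ | $\mu$ |
|---|---|---|
| Crammer–Singer [4] | $[1-\min_{l\ne y}(v_y-v_l)]_+$ | $1$ |
| Weston–Watkins [22] | $\sum_{l\ne y}[1-v_y+v_l]_+$ | $1$ |
| One-versus-rest [18] | $[1-v_y]_++\sum_{l\ne y}[1+v_l]_+$ | $1$ |
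| Reinforced [24], $0\le\gamma<1$ | $\gamma[k-1-v_y]_++(1-\gamma)\sum_{l\ne y}[1+v_l]_+$ | $1-\gamma$ |

The first two cases are immediate. In the third, $w_y-w_j<1$ forces $w_y<1$ or $w_j>-1$. In the fourth, the scores sum to zero, and the premise of (M) gives $w_j>-1/k$. The case $\gamma=1$ is the naive angle-based machine, which we treat separately.

### 2.2 Sums of Gaussian kernels

We consider the kernels
$$K(x-x')=\sum_{j\ge0}\kappa_j\,e^{-4^j|x-x'|^2},\qquad \kappa_j>0,\quad\sum_j\kappa_j<\infty,\quad\frac{\kappa_{j+1}}{\kappa_j}\to1 . \tag{2}$$
They are bounded, continuous and strictly positive definite in every dimension. The total weight of the scales finer than the sample spacing is
$$\rho_n=\sum_{j>(\log_2n)/d}\kappa_j .$$
For $\kappa_j=(j+1)^{-2}$, we have $\rho_n\sim d/\log_2n$.

## 3 Computation and the difference convex algorithm

With the kernel (2), problem (1) is the usual convex quadratic program. Only the Gram matrix changes.

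The two robust losses of [25] cap the terms of the reinforced loss and of the Crammer–Singer loss. For every truncation location $s\le0$, the capped loss $\tilde\psi$ satisfies
$$\min(\psi_y,c)\le\tilde\psi_y\le\psi_y\quad\text{for some }c>0 . \tag{3}$$
Let $\tilde J_\lambda$ be the objective in (1) with $\tilde\psi$ in place of $\psi$. DCA is a descent method. When it starts from $\hat f_\lambda$, every iterate $f$ therefore satisfies
$$\tilde J_\lambda(f)\le\tilde J_\lambda(\hat f_\lambda). \tag{4}$$
So does every global minimizer. We use no other property of the algorithm.

## 4 Statistical properties

Throughout, $d$ and $k$ are fixed. Our main result is the following.

**Theorem 1** *Let $K$ satisfy (2), let $X$ have a bounded Lebesgue density, and let $\psi$ be a hinge-type loss satisfying (S) and (M). For every sequence $\bar\lambda_n\to0$,*
$$\sup_{0\le\lambda\le\bar\lambda_n}\{\mathrm{Err}(\hat f_\lambda)-\mathrm{Err}^*\}\to0\quad\text{in probability.}$$
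*The same holds for the naive angle-based loss if, in addition, $\min_yp_y(X)>0$ almost surely.*

Some assumption on $X$ is necessary. Suppose that $X$ is constant and $p=(0.4,0.3,0.3)$. Then, with probability tending to one, the Crammer–Singer solution is zero for every kernel and every $\lambda>0$.

Theorem 1 follows from a description of what the machine estimates. For $0<\tau<\infty$, define
$$\ell_y^\tau(v)=\min_{w\in V}\Big\{\tau\psi_y(w)+\tfrac12|w-v|^2\Big\},\qquad \ell^\infty_y(v)=\tfrac12\operatorname{dist}(v,Z_y)^2 .$$
These functions are convex and have 1-Lipschitz gradients. Let $S_\tau(x,v)=\sum_yp_y(x)\ell_y^\tau(v)$ be the smoothed conditional loss.

**Theorem 2** *Let $K$ satisfy (2), let $X$ have a bounded density $q$, and let $\psi$ be any hinge-type loss. Put $\tau=\rho_n/(n\lambda)\in(0,\infty]$. For every sequence $\bar\lambda_n\to0$,*
$$\sup_{0\le\lambda\le\bar\lambda_n}\int\min\Big\{1,\ \frac{|\nabla_vS_\tau(x,\hat f_\lambda(x))|}{\min(1,\tau)}\Big\}\,q(x)\,dx\to0\quad\text{in probability.}$$

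The division by $\tau$ is essential. It makes the statement sensitive to changes of order $\tau$ in the scores, which is the order at which ties are decided.

The next result covers the robust machines of [25], with any $s\le0$ and $\gamma<1$, when regularization is weak.

**Theorem 3** *Let $K$ satisfy (2), let $X$ have a bounded density, let $\psi$ be a hinge-type loss satisfying (S) and (M), and let $\tilde\psi$ satisfy (3). Suppose that $n\bar\lambda_n/\rho_n\to0$. Then $\mathrm{Err}(f)\to\mathrm{Err}^*$ in probability, uniformly over all $0<\lambda\le\bar\lambda_n$ and all $f$ satisfying (4).*

Finally, the slow decay in (2) cannot be replaced by geometric decay. The weights $\kappa_j=2^{-\alpha j}$, with $\alpha>0$, generate the Sobolev space $H^{(d+\alpha)/2}(\mathbb R^d)$. The Laplace and Matérn kernels also generate spaces of this form.

**Theorem 4** *Suppose that the Hilbert space of the kernel is $H^{(d+\alpha)/2}(\mathbb R^d)$, with an equivalent norm, for some $\alpha>0$. Let $X$ be uniform on $[0,1]^d$ and let $p\equiv(0.4,0.3,0.3)$. For every deterministic sequence with $\inf_nn\lambda_n>0$, the Crammer–Singer machine satisfies $\liminf_nE\,\mathrm{Err}(\hat f_{\lambda_n})>\mathrm{Err}^*$.*

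## 5 Discussion

For predictors with a bounded density, consistency of an MSVM depends on the loss and the kernel together. A Fisher inconsistent loss can fail with every Sobolev kernel and succeed with a slightly rougher one. With the rougher kernel, neither truncation nor regularization is needed to reach the Bayes error of the sampled distribution. Label contamination that preserves the Bayes rule is therefore asymptotically harmless.

These results are asymptotic. We prove no rate, we expect convergence to be slow, and we make no claim about small samples. We also leave open the case of unbounded or singular predictor distributions, and that of truncated losses under stronger regularization than Theorem 3 allows.

## Appendix

Let $L$ bound the norms of the slopes of the affine pieces of the losses. We write $\mathbb P_n$ for a sample average, so that $\mathbb P_n\psi(f)$ is the first term in (1). Constants $C,c>0$ may change from line to line.

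For $0<\tau<\infty$, put $\psi_y^\tau=\ell_y^\tau/\tau$ and $G_y^\tau=-\nabla\psi_y^\tau$. We use the following standard facts about Moreau envelopes. The vector $G=G^\tau_y(v)$ is the unique solution of $-G\in\partial\psi_y(v+\tau G)$. The map $G_y^\tau$ is bounded by $L$ and is $1/\tau$-Lipschitz. Moreover, $\psi_y-\tau L^2/2\le\psi_y^\tau\le\psi_y$, and
$$\psi_y(v+h)\ge\psi^\tau_y(v)+\tfrac\tau2|G|^2-G\cdot h . \tag{5}$$

For each $B<\infty$,
$$\tau\mapsto\min(\ell^\tau_y,B)\ \text{ is continuous on }(0,\infty]\text{ in the supremum norm.} \tag{6}$$
At finite $\tau$, this follows from $(T/\tau)\ell^\tau\le\ell^T\le\ell^\tau$ for $T\le\tau$. At infinity, use Hoffman's bound $\psi_y\ge c\operatorname{dist}(\cdot,Z_y)$ [11]. It gives $\ell_y^T=\ell_y^\infty$ where the distance is at most $cT$, and $\ell_y^T\ge c^2T^2/2$ elsewhere.

### Proof of Theorem 1

We deduce the result from Theorem 2. Fix $x$ and $v$. Let class 1 be most probable, and let $j\neq1$ maximize $v_j$. It suffices to prove
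$$\mu(p_1-p_j)\le\sqrt2\,|\nabla_vS_\tau(x,v)|/\min(1,\tau). \tag{7}$$
We take $\tau<\infty$, since the case $\tau=\infty$ follows by passing to the limit.

Let $\boldsymbol u$ be the first coordinate vector minus the $j$th, and put $\delta_y=-\nabla\ell^\tau_y(v)$. The functions $\ell_1^\tau+\ell_j^\tau$ and $\ell^\tau_y$, $y\notin\{1,j\}$, are differentiable, convex, and invariant under exchange of coordinates $1$ and $j$. As $v_j\ge v_1$, their derivatives at $v$ along $\boldsymbol u$ are nonpositive. Hence
$$-\boldsymbol u\cdot\nabla_vS_\tau\ge(p_1-p_j)\,\boldsymbol u\cdot\delta_1 .$$

Let $w=v+\delta_1$, the unique minimizer defining $\ell_1^\tau(v)$. Then $w_j=\max_{l\ne1}w_l$, since otherwise exchanging two coordinates would give another minimizer. If $w_1-w_j\ge\mu$, then $\boldsymbol u\cdot\delta_1\ge\mu$. Otherwise (M) gives $\boldsymbol u\cdot\delta_1\ge\tau\mu$. This proves (7).

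For the naive loss, $G_y^\tau(v)$ is $\alpha_y$ times the projection onto $V$ of the $y$th coordinate vector, where
$$\alpha_y=\min\Big\{1,\frac{[k-1-v_y]_+}{\tau(1-1/k)}\Big\}.$$
The numbers $p_y\alpha_y$ differ by at most $\Delta=\sqrt2|\nabla_vS_\tau|/\tau$. Since $\alpha_j\le\alpha_1$, we have $(p_1-p_j)\alpha_1\le\Delta$. Some score is nonpositive, so $\alpha_1\ge\min(1,1/\tau)\min_yp_y-\Delta$. Thus (7) holds with $\mu$ replaced by $\frac12\min_yp_y(x)$, which suffices. □

### Proof of Theorem 2

Write $\rho=\rho_n$ and $\sigma_j=\kappa_j2^{-jd}$. By (2),
$$C^{-1}2^{-s/4}\le\kappa_{j+s}/\kappa_j\le C2^{s/4}\qquad(j,s\ge0). \tag{8}$$
The tails $\sum_{l>j}\kappa_l$ obey the same bounds. Their consecutive ratios tend to 1, and $\kappa_j$ is negligible compared with them.

For integers $s_n$, put
$$J=\lfloor(\log_2n)/d\rfloor-2s_n,\qquad R=2^{-J},\qquad r=2^{-s_n}R .$$
Split $K=K_{\rm lo}+K_{\rm hi}$ into the terms $j\le J$ and $j>J$. We let $s_n\to\infty$ so slowly that
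$$nr^d\to\infty,\quad r/R\to0,\quad R\to0,\quad n\sigma_J/\rho\to0,\quad K_{\rm hi}(0)/\rho\to1 . \tag{9}$$

Let $D(x)=\sum_{j\le J}\kappa_j2^{(j-J)(d+1)}e^{-2^j|x|}$. By (8), $\|D+K_{\rm hi}\|_1\le C\sigma_J$ and $D(0)\le C\kappa_J=o(\rho)$. Since $q$ is bounded, taking expectations gives
$$\frac1{n\rho}\sum_{i\ne l}(D+K_{\rm hi})(x_i-x_l)=o_P(1). \tag{10}$$

Fix a smooth function $\zeta$ supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,d$. Put $\zeta_r=r^{-d}\zeta(\cdot/r)$. Consistency of kernel density estimates [5] gives, in $L^1$ and in probability,
$$\hat q_y:=\frac1n\sum_{i:y_i=y}\zeta_r(\cdot-x_i)\to qp_y,\qquad \tilde q:=\frac1n\sum_i|\zeta_r|(\cdot-x_i)\to\|\zeta\|_1q . \tag{11}$$
Binomial moment bounds give $E\|\tilde q\|_m^m\le C_m$ for every integer $m\ge1$. By interpolation, the second convergence also holds in $L^{4d}$.

Let $\mathcal P_n$ be the set of $V$-valued functions that are polynomials of degree at most $d$ on each cube of the grid of side $R$. Call $H:V\to\mathbb R$ *$N$-tame* if $|H|\le N$ and there are $N$ polynomials of degree at most 2 with the following property: on each set where their signs are fixed, $H$ agrees with a polynomial of degree at most 2.

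The function $\psi_y^\tau$ is quadratic on each set $\mathsf F+\tau\partial\psi_y(\mathsf F)$, where $\mathsf F$ is a relatively open face of the subdivision defined by $\psi_y$. The two summands lie in orthogonal affine spaces, so the number of inequalities describing these sets does not depend on $\tau$. Thus $\min(\psi_y^\tau,B)$ and the coordinates of $G^\tau_y$ are $N$-tame, with $N$ independent of $\tau$.

We need two probabilistic lemmas and two analytic ones. In them and in the rest of this proof, an expectation involving $(X,Y)$ is taken with the sample fixed.

**Lemma 1** *For fixed $N$, uniformly over $\pi\in\mathcal P_n$ and $N$-tame $H_1,\dots,H_k$,*
$$\Big\|\frac1n\sum_iH_{y_i}(\pi(x_i))\,\zeta_r(\cdot-x_i)-q\sum_yp_yH_y(\pi)\Big\|_1=o_P(1).$$
*In particular, $\mathbb P_nH(\pi)-EH_Y(\pi(X))=o_P(1)$ uniformly.*

*Proof.* Fix $\eta>0$. Call $x$ steady if the ball $B(x,r)$ lies in one grid cube and every $H_y\circ\pi$ oscillates by at most $\eta$ on it. The oscillation condition holds whenever a list of at most $C(N,\eta)$ polynomials of degree at most $2d$ have constant signs on the ball. The list consists of the defining polynomials, and of the pieces minus multiples of $\eta$, all composed with $\pi$.

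Normalize a nonzero polynomial in the list to have supremum norm 1 on the cube. If it has a zero in $B(x,r)$, its absolute value at $x$ is at most $Cr/R$. By compactness of the set of normalized polynomials, this happens on a fraction $o(1)$ of the cube, uniformly. So the unsteady points have $q$-mass $o(1)$, uniformly.

At steady points the integrand is at most $\eta\tilde q+N\sum_y|\hat q_y-qp_y|$. Elsewhere it is at most $N(\tilde q+q)$. Apply (11) and let $\eta\to0$. □

**Lemma 2** *(a) Fix $T,B,B'\in(0,\infty)$. Uniformly over $f$ with $\rho\|f\|^2/n\le B'$,*
$$\mathbb P_n\min\{T\psi(f),B\}+\frac\rho{2n}\|f\|^2\ge E\min\{\ell^T_Y(f(X)),B\}-o_P(1).$$
*(b) Fix $g\in C_c^\infty(\mathbb R^d;V)$. Uniformly over $\tau\in(0,\infty]$, with the convention $\infty\cdot0=0$,*
$$\min_f\Big\{\tau\mathbb P_n\psi(f)+\frac\rho{2n}\|f\|^2\Big\}\le E\ell_Y^\tau(g(X))+o_P(1).$$

*Proof.* (a) Write $f=\sum_jf_j$, where $f_j$ belongs to the Hilbert space of the $j$th term of (2) and $\sum_j\|f_j\|_j^2=\|f\|^2$. Let $f_{\rm lo}$ and $f_{\rm hi}$ be the sums over $j\le J$ and $j>J$.

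Set $b_i=0$ if $T\psi_{y_i}(f(x_i))\ge B$, and $b_i=G^T_{y_i}(f_{\rm lo}(x_i))$ otherwise. By (5),
$$\mathbb P_n\min\{T\psi(f),B\}\ge\mathbb P_n\min\{\ell^T(f_{\rm lo}),B\}+\frac{T^2}{2n}\sum_i|b_i|^2-\frac Tn\sum_ib_i\cdot f_{\rm hi}(x_i).$$
The reproducing property gives
$$\frac Tn\sum_ib_i\cdot f_{\rm hi}(x_i)\le\frac\rho{2n}\|f\|^2+\frac{T^2}{2n\rho}\sum_{i,l}b_i\cdot b_l\,K_{\rm hi}(x_i-x_l).$$
By (9) and (10), the last term is $\frac{T^2}{2n}\sum_i|b_i|^2+o_P(1)$. So the left side in (a) is at least $\mathbb P_n\min\{\ell^T(f_{\rm lo}),B\}-o_P(1)$.

Let $\pi\in\mathcal P_n$ consist of the Taylor polynomials of $f_{\rm lo}$ at the cube centers. By Sobolev embedding and scaling, the sum of $\sup|\nabla^{d+1}f_j|^2$ over the dyadic cubes of side $2^{-j}$ is at most $C\kappa_j4^{j(d+1)}\|f_j\|_j^2$. Summing over our grid, we obtain
$$\sum_Q\sup_Q|f_{\rm lo}-\pi|^2\le C\|f\|^2\sum_{j\le J}\kappa_j2^{-(J-j)(d+2)}\le C\kappa_J\|f\|^2 .$$
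For fixed $\eta>0$, the cubes on which this error exceeds $\eta$ have total volume at most $C\sigma_J\|f\|^2/\eta^2=o(1)$. Their empirical mass is $o_P(1)$, by Lemma 1 applied to piecewise constant functions. Also $\|f_{\rm hi}\|_2^2\le C\sigma_J\|f\|^2=o(1)$.

The function $\min(\ell_y^T,B)$ is bounded, Lipschitz and tame. We may therefore replace $f_{\rm lo}$ by $\pi$, apply Lemma 1, and replace $\pi$ by $f$.

(b) Let $g(x_i)+t_i$ be the minimizer defining $\ell_{y_i}^\tau(g(x_i))$. The $t_i$ are bounded uniformly in $\tau$. Since $\rho\|g\|^2/n\to0$, it suffices to interpolate them with squared norm at most $\{\sum_i|t_i|^2+o_P(n)\}/\rho$.

We bound the Gram matrix by comparison with a localized kernel, in the spirit of [16]. Let $\theta$ be smooth, positive definite and supported in the unit ball, with $\theta(0)=1$. As $b\to\infty$, the function $K_b(x)=e^{-|x|^2}\theta(x/b)$ tends to $e^{-|x|^2}$ in the Schwartz topology. By (8),
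$$\sum_j\sigma_j(1+2^{-j}|\xi|)^{-d-1}\le C\widehat K(\xi).$$
Given $\varepsilon>0$, it follows that $(1+\varepsilon)K-\sum_j\kappa_jK_b(2^j\cdot)$ is positive definite for some $b$.

Let $r_i$ be the distance from $x_i$ to its nearest neighbor. If $2^jr_i>b$, the $i$th row of the Gram matrix of $K_b(2^j\cdot)$ is a coordinate vector. Hence $1+\varepsilon$ times the Gram matrix of $K$ dominates the diagonal matrix with entries $\rho^{(i)}=\sum_{j:2^jr_i>b}\kappa_j$. The squared interpolation norm is thus at most $(1+\varepsilon)\sum_i|t_i|^2/\rho^{(i)}$.

Finally, $\mathrm{pr}(r_i\le2^{-s}n^{-1/d})\le C2^{-sd}$. The properties of the tails stated after (8) then give $E[\rho/\rho^{(i)}-1]_+\to0$. As $\varepsilon$ is arbitrary, (b) follows. □

Let $A$ be the Fourier multiplier with symbol $1/\widehat K$. For Schwartz functions, $A(K*\varphi)=\varphi$ and $\int W\cdot AW\ge0$. Put $\Theta_l(x)=2^{ld}(1+2^l|x|)^{-2d-2}$.

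**Lemma 3** *Fix $\chi_0\in C_c^\infty$, and let $\chi=\chi_0(2^j(\cdot-x))$ with $j\ge0$. Let $W$ be a Schwartz function, $\varphi=AW$, and $\Xi_l=\min\{\Theta_l*|\varphi|,\ \sigma_l^{-1}\Theta_l*|W|\}$. Then, with $C$ independent of $j$, $x$ and $W$,*
$$|W|\le C\,\Theta_j*|W|+C\sum_{l>j}\sigma_l\Xi_l, \tag{12}$$
$$|A(\chi W)-\chi\varphi|\le C\sum_{l\le j}\sigma_l^{-1}\Theta_l*|W|+C\sum_{l>j}2^{j-l}\Xi_l . \tag{13}$$

*Proof.* We have $\widehat K(\xi)=c_d\sum_j\sigma_j\exp(-|\xi|^2/4^{j+1})$. Where $1+|\xi|\asymp2^l$, (8) gives
$$\widehat K\asymp\sigma_l,\qquad|\partial^\beta\widehat K|\le C_\beta\sigma_l2^{-l|\beta|},\qquad|\partial^\beta(1/\widehat K)|\le C_\beta\sigma_l^{-1}2^{-l|\beta|}.$$
Let $\sum_{l\ge0}\Delta_l$ be a smooth dyadic partition in frequency. The convolution kernels of $\Delta_l$, $K*\Delta_l$ and $A\Delta_l$ are then bounded by $C\Theta_l$, $C\sigma_l\Theta_l$ and $C\sigma_l^{-1}\Theta_l$, respectively.

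Put $W_j=\sum_{l\le j}\Delta_lW$, and $W_l=\Delta_lW$ for $l>j$. Note that $\Theta_l*\Theta_l\le C\Theta_l$. Hence $|W_l|$ and $\Theta_l*|W_l|$ are at most $C\sigma_l\Xi_l$ for $l>j$, and at most $C\Theta_j*|W|$ for $l=j$. This gives (12).

The part $\sum_{l\le j}A\Delta_l$ of $A$ contributes at most the first sum in (13). Let $A'$ be the remainder, and let $a'$ be its symbol. Then
$$A'(\chi W_l)-\chi A'W_l=c_d'\int\widehat\chi(\eta)\,e^{i\eta\cdot(\cdot)}\,M_\eta W_l\,d\eta .$$
Here $M_\eta$ has symbol $a'(\xi+\eta)-a'(\xi)$, multiplied by a smooth dyadic cutoff equal to 1 on the spectrum of $W_l$.

The symbol $a'$ vanishes for $|\xi|\le c2^j$. Along the segment from $\xi$ to $\xi+\eta$, the quantity $2^j+|\cdot|$ changes by a factor of at most $1+2^{-j}|\eta|$. By the mean value theorem, the $\beta$th derivative of the symbol of $M_\eta$ is at most
$$C_\beta\,2^{j-l}\sigma_l^{-1}2^{-l|\beta|}(1+2^{-j}|\eta|)^{C_\beta}.$$
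The last factor has bounded integral against $|\widehat\chi|$. So the commutator is at most $C2^{j-l}\sigma_l^{-1}\Theta_l*|W_l|$. Summing over $l\ge j$ proves (13). □

The next lemma is the central step. Its threshold $\eta$ does not depend on $t$, so it gives information at arbitrarily small amplitudes.

**Lemma 4** *For every $M\ge1$ and $\varepsilon_0>0$, there is $\eta>0$ with the following property. Let $W$ be smooth, let $W$ and $\Gamma$ vanish outside $B(0,M)$, and let $|\Gamma|\le M$. Put $\varphi=AW$. Suppose that $t>0$, that $e\ge0$, that $\|W\|_\infty\le\eta$ and $\|e\|_{2d}\le\eta$, and that pointwise*
$$|\varphi|\le M+e,\qquad -\varphi\cdot W+e|W|\ \ge\ \max\{|W|/M-Mt,\ t\Gamma\}. \tag{14}$$
*Then $\int\Gamma\le\varepsilon_0$.*

*Proof.* Constants may depend on $M$. Put $a=1/(8d)$. We take $\varepsilon$ small, and then $\eta$ small in terms of $\varepsilon$. Write $B_l=B(x,2^{-l})$, and define
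$$m_l(x)=\frac{\Theta_l*|W|(x)}{\sigma_l},\qquad \mathcal T(x)=\sum_{l\ge0}\frac{2^{ld}}{\sigma_l}\int_{B_l}|W|\,1\{|W|\le\varepsilon^{a/2}\sigma_l\}.$$
By (8), $\sum_l(|W|/\sigma_l)1\{|W|/\sigma_l\le\varepsilon^{a/2}\}\le C\varepsilon^{a/2}$ pointwise. Therefore $\int\mathcal T\le C\varepsilon^{a/2}$.

Call $x$ good if $\mathcal T(x)\le\varepsilon^{a/4}$ and the Hardy–Littlewood maximal function of $e^{2d}$ at $x$ is at most $\varepsilon^{4d}$. For small $\eta$, the other points have measure at most $C\varepsilon^{a/4}$. Fix a good $x$.

*An estimate at one scale.* Suppose that $m_l(x)\le\varepsilon$ for all $l\le j$. For $x'\in B_j$ and $s\ge1$, we have $\Theta_{j+s}(x'-\cdot)\le C2^{sd}\Theta_j(x-\cdot)$. Hölder's inequality and (8) give, on $B_j$,
$$\Xi_{j+s}\le C\min\{2^{s/2},\,2^{(2d+1/4)s}\varepsilon\}\le C\,2^{(3/4-a/4)s}\varepsilon^a .$$
Since $\sigma_{j+s}\le C2^{-3s/4}\sigma_j$, (12) yields $|W|\le C\varepsilon^a\sigma_j\le\varepsilon^{a/2}\sigma_j$ on $B_j$.

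The same bound holds at every scale $l\le j$, so the indicators in $\mathcal T(x)$ equal 1 at those scales. Splitting each $\Theta_l$ into dyadic annuli gives
$$m_l(x)\le C\sum_{i\le l}2^{i-l}\,\frac{2^{id}}{\sigma_i}\int_{B_i}|W|+C2^{-l}\eta .$$
Hence $\sum_{l\le j}m_l(x)\le C\{\mathcal T(x)+\eta\}\le C\varepsilon^{a/4}$.

Take $\chi$ as in Lemma 3, with $1_{B_{j+1}}\le\chi\le1_{B_j}$. By (13), $|A(\chi W)-\chi\varphi|\le C\varepsilon^{a/4}$ on $B_j$. From $\int\chi W\cdot A(\chi W)\ge0$, we obtain
$$-\int\chi^2\varphi\cdot W\le C\varepsilon^{a/4}\int_{B_j}|W|\le C\varepsilon^{1+a/4}\sigma_j2^{-jd}.$$
Also $\int_{B_j}e|W|\le C\varepsilon^2\sigma_j2^{-jd}$. Thus (14) implies
$$2^{jd}\int_{B_{j+1}}|W|\le C(\varepsilon^{1+a/4}\sigma_j+t),\qquad 2^{jd}\int\chi^2\Gamma\le C\varepsilon^{1+a/4}\sigma_j/t . \tag{15}$$

*Iteration.* Split the integral defining $m_{j+s}(x)$ at $B_{j+1}$. The first bound in (15) gives
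$$m_{j+s}(x)\le C2^{(2d+1)s}(\varepsilon^{1+a/4}+t/\sigma_j)+C2^{-s}\varepsilon .$$
Fix $s\ge1$ with $C2^{-s}\le1/2$. There is then $c_1>0$ such that, for all small $\varepsilon$, the inequality $t\le c_1\varepsilon\sigma_j$ implies $m_{j+s}(x)\le\varepsilon$.

Let $j_*$ be the first index with $t>c_1\varepsilon\sigma_{j_*}$. It does not depend on $x$. For small $\eta$, we have $m_l(x)\le\varepsilon$ for $l<s$. By induction, this holds for all $l\le j_*$. The second bound in (15) now gives
$$2^{j_*d}\int\chi_0^2(2^{j_*}(x'-x))\,\Gamma(x')\,dx'\le C\varepsilon^{a/4}$$
at every good $x$. The left side is at most $C$ everywhere and vanishes outside $B(0,M+1)$. Integrating over $x$ gives $\int\Gamma\le C\varepsilon^{a/4}$. □

We now prove Theorem 2. Only countably many of the convergences in (10), (11) and Lemmas 1 and 2 are needed: take rational parameters and a countable dense family of functions $g$. None of the error terms depends on $\lambda$. Every subsequence therefore has a further subsequence along which all of them converge almost surely.

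Fix such an outcome and an arbitrary sequence $\lambda=\lambda_n\in[0,\bar\lambda_n]$. It suffices to show that the integral in Theorem 2 tends to zero when $\tau_n=\rho/(n\lambda)$ has a limit $\tau_\infty\in[0,\infty]$. Write $\hat f=\hat f_\lambda$.

**Case 1: $\tau_\infty>0$.** The function $\hat f$ minimizes $\tau_n\mathbb P_n\psi(f)+\rho\|f\|^2/(2n)$. Put $S^*(x)=\inf_vS_{\tau_\infty}(x,v)$, a bounded function. By Lemma 2(b) and approximation by smooth functions, the upper limit of the minimum value is at most $ES^*(X)$. Apply Lemma 2(a) with $T<\tau_\infty$, and let $T\uparrow\tau_\infty$ using (6). For every $B$, this gives
$$\limsup_nE\min\{\ell_Y^{\tau_\infty}(\hat f(X)),B\}\le ES^*(X). \tag{16}$$

Consider the points $x$ at which every positive $p_y(x)$ is at least $\{S^*(x)+1\}/B$. There,
$$\sum_yp_y\min(\ell_y^{\tau_\infty},B)\ge\min(S_{\tau_\infty},S^*+1).$$
These points exhaust the space as $B\to\infty$. Hence (16) implies that $S_{\tau_\infty}(X,\hat f(X))-S^*(X)\to0$ in $X$-probability.

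By (6), the same holds for $S_{\tau_n}(X,\hat f(X))-\inf_vS_{\tau_n}(X,v)$. This difference is at least $\frac12|\nabla_vS_{\tau_n}(X,\hat f(X))|^2$, which completes the case.

**Case 2: $\tau=\tau_n\to0$.** Write $G_y=G_y^\tau$. The optimality conditions and comparison with $f=0$ give
$$\hat f=\frac1{n\lambda}\sum_ia_iK(\cdot-x_i),\qquad -a_i\in\partial\psi_{y_i}(\hat f(x_i)),\qquad\lambda\|\hat f\|^2\le C .$$

*Step 1: an equation for the smoothed fit.* Let $\pi\in\mathcal P_n$ consist of the Taylor polynomials of $(n\lambda)^{-1}\sum_ia_iK_{\rm lo}(\cdot-x_i)$ at the cube centers. The Taylor remainder of $K_{\rm lo}(\cdot-x_i)$ is at most $CD(\cdot-x_i)$. Since $(n\lambda)^{-1}=\tau/\rho$, (9) and (10) give
$$\|\hat f-\pi\|_1=o(\tau),\qquad\frac1n\sum_i|\hat f(x_i)-\tau a_i-\pi(x_i)|=o(\tau).$$
We have $a_i=G_{y_i}(\hat f(x_i)-\tau a_i)$, so
$$\frac1n\sum_i|a_i-G_{y_i}(\pi(x_i))|\to0. \tag{17}$$

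Put $\bar f=\hat f*\zeta_r$. At distance more than $r$ from the cube boundaries, $\bar f-\pi=(\hat f-\pi)*\zeta_r$. Therefore $G_y(\hat f)$, $G_y(\pi)$ and $g_y:=G_y(\bar f)$ differ by $o(1)$ in $L^1(q)$. It remains to prove that
$$F:=\sum_yp_yg_y\to0\quad\text{in }L^1(q).$$

Let $\varphi_0=n^{-1}\sum_ia_i\zeta_r(\cdot-x_i)$, so that $\lambda\bar f=K*\varphi_0$. Lemma 1 and (17) give $\|\varphi_0-qF\|_1\to0$. Since $|\varphi_0|\le L\tilde q$ is bounded in $L^{4d}$,
$$\|\varphi_0-qF\|_{2d}\to0. \tag{18}$$
For $h\in C_c^\infty$, we have $|\int\varphi_0\cdot h|\le C\lambda\|\hat f\|\|h\|\to0$. As $|F|\le L$, it follows that
$$\int qF\cdot h\to0\quad\text{for every bounded measurable }h. \tag{19}$$

*Step 2: reduction to subgradients at a population minimizer.* Let $\Phi(x)$ be the set of minimizers of $\sum_yp_y(x)\psi_y$, and let $S_0^*(x)$ be the minimum value. Call the pair consisting of $\Phi(x)$ and the support of $p(x)$ the *type* of $x$. There are finitely many types. For each one, fix $v^\circ$ in the relative interior of $\Phi$, and put $\mathcal D_y=-\partial\psi_y(v^\circ)$.

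We have $\rho\|\hat f\|^2/n\le C\tau\to0$. Apply Lemma 2(a), divide by $T$, and let $B\to\infty$ and then $T\to0$. This gives $\liminf\mathbb P_n\psi(\hat f)\ge ES_0^*(X)$.

Let $\psi^c_y(a)=\sup_v\{-a\cdot v-\psi_y(v)\}$. This function is Lipschitz on the polytope where it is finite, and $\psi_y^c\circ G_y$ is tame uniformly in $\tau$. The optimality conditions give
$$\frac1n\sum_i\psi^c_{y_i}(a_i)=-\lambda\|\hat f\|^2-\mathbb P_n\psi(\hat f).$$
By (17) and Lemma 1, $\limsup E\psi_Y^c(g_Y(X))\le-ES_0^*(X)$. Together with (19), this shows that the nonnegative gaps
$$\beta_y=\psi_y(v^\circ)+\psi_y^c(g_y)+g_y\cdot v^\circ$$
satisfy $E\beta_Y(X)\to0$.

Put $w_y=\bar f+\tau g_y$. Among the minimizers of $a\cdot(w_y-v^\circ)$ over $a\in\mathcal D_y$, let $b_y$ be the nearest to $g_y$. We claim that $|g_y-b_y|\le C\beta_y$.

Indeed, $-g_y$ is a convex combination of the slopes of the affine pieces active at $w_y$. The gap $\beta_y$ is the same combination of their slacks at $v^\circ$. Positive slacks are bounded below, so the pieces inactive at $v^\circ$ have total weight at most $C\beta_y$. The negative slope of a piece active at both points minimizes $a\cdot(w_y-v^\circ)$ over $\mathcal D_y$. The claim follows.

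With $\bar b=\sum_yp_yb_y$ and $\delta=\sum_yp_y|g_y-b_y|$, we conclude that
$$|F-\bar b|\le\delta,\qquad\int q\delta\to0. \tag{20}$$

*Step 3: two pointwise inequalities.* Fix a type, and consider only labels in its support. Let $V_0$ be the orthogonal complement in $V$ of the directions of $\Phi$, and let $\Pi$ be the projection onto $V_0$.

Each $\psi_y$ is affine on $\Phi$, so differences of points of $\mathcal D_y$ lie in $V_0$. The directional derivative of $\sum_yp_y\psi_y$ at $v^\circ$ vanishes along $\Phi$ and is positive on $V_0\setminus\{0\}$. Hence $\sum_yp_y\mathcal D_y$ lies in $V_0$ and contains a ball of $V_0$, centered at zero, of some radius $c(x)>0$.

Put $u=\Pi(\bar f-v^\circ)$. The definition of $b_y$ gives
$$(a-b_y)\cdot(u+\tau g_y)\ge0\qquad(a\in\mathcal D_y). \tag{21}$$
Average (21) over points of the sets $\mathcal D_y$ whose weighted mean is $-c(x)u/|u|$. This yields
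$$-\bar b\cdot u\ge c(x)|u|-2L^2\tau, \tag{22}$$
which is also true when $u=0$.

Next, let $(a_y^0)$ minimize $\sum_yp_y|a_y|^2$ subject to $a_y\in\mathcal D_y$ and $\sum_yp_ya_y=0$. There is a multiplier $z\in V_0$ such that
$$(a-a_y^0)\cdot(z+a_y^0)\ge0\qquad(a\in\mathcal D_y). \tag{23}$$
The averaging used for (22) gives $|z|\le2L^2/c(x)$. Both $c$ and $z$ can be chosen as semialgebraic functions of $p(x)$, so they are measurable and independent of $n$.

Add (21) at $a=a_y^0$ to $\tau$ times (23) at $a=b_y$. The result is
$$(a_y^0-b_y)\cdot(u-\tau z)\ge\tau(b_y-a_y^0)\cdot(g_y-a_y^0).$$
Averaging over $y$ and using Jensen's inequality, we get
$$-\bar b\cdot u\ge\tau\,(|\bar b|^2-\bar b\cdot z-2L\delta). \tag{24}$$

*Step 4: application of Lemma 4.* Let $\Omega$ be a compact set of points of one type, on which $q(x)c(x)$ is bounded away from zero. Countably many such sets cover almost all the mass of $X$.

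Take $\chi\in C_c^\infty$ with $1_\Omega\le\chi\le1$, supported within distance 1 of $\Omega$. The set $O=\operatorname{supp}\chi\setminus\Omega$ can be made to have arbitrarily small volume. Using the $\Pi$ and $v^\circ$ of this type on all of $\mathbb R^d$, set
$$W=\lambda\chi\Pi(\bar f-v^\circ),\qquad\varphi=AW,\qquad t=\lambda\tau,$$
$$e=|\varphi-q\bar b1_\Omega|+1_O,\qquad\Gamma=q1_\Omega\,(|\bar b|^2-\bar b\cdot z-2L\delta).$$
By (22) and (24), condition (14) and the bound on $\Gamma$ hold with an $M$ independent of $n$ and $\chi$. Also $\|W\|_\infty\le C\sqrt\lambda\to0$.

The function $\lambda\bar f=K*\varphi_0$ is bounded in $L^1$ and tends to zero uniformly, so it tends to zero in $L^{2d}$. Apply (13) to it with $j=0$:
$$\|A(\chi\lambda\bar f)-\chi\varphi_0\|_{2d}\le C_\chi\Big[\|\lambda\bar f\|_{2d}+\sum_{l>0}2^{-l}\min\{\|\varphi_0\|_{2d},\ \sigma_l^{-1}\|\lambda\bar f\|_{2d}\}\Big]\to0 .$$
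Since $\lambda\|A\chi\|_{2d}\to0$, we obtain $\|\varphi-\chi\Pi\varphi_0\|_{2d}\to0$. By (18) and (20), and because $\Pi\bar b=\bar b$ on $\Omega$,
$$\limsup\|e\|_{2d}\le C|O|^{1/(2d)}.$$

The function $\Gamma$ does not depend on $\chi$. Lemma 4 therefore gives $\limsup\int\Gamma\le0$. By (19) and (20), the terms involving $z$ and $\delta$ vanish in the limit. Hence $\int_\Omega q|F|^2\to0$. Since $F$ is bounded and the sets $\Omega$ exhaust the mass, $F\to0$ in $L^1(q)$. □

### Proof of Theorem 3

Use the same subsequence reduction, with arbitrary admissible $\lambda_n$ and $f_n$. Now $\tau_n\to\infty$. Let $S^*(x)=\inf_vS_\infty(x,v)$. By (3), (4) and Lemma 2(b),
$$\limsup_n\Big\{\tau_n\mathbb P_n\tilde\psi(f_n)+\frac\rho{2n}\|f_n\|^2\Big\}\le ES^*(X).$$
For fixed $T$ and $B$, (3) gives $\tau_n\tilde\psi\ge\min(T\psi,B)$ for large $n$. Lemma 2(a) and (6) then yield (16) for $f_n$, with $\tau_\infty=\infty$. As in Case 1, $\nabla_vS_\infty(X,f_n(X))\to0$ in $X$-probability. Inequality (7) completes the proof. □

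### Proof of Theorem 4

The solution sums to zero, so we work in that subspace. Put $h=n^{-1/d}$ and $\tau=h^\alpha/(n\lambda)\to0$. Let $m_y(v)=\min_{l\ne y}(v_y-v_l)$. Then $\psi_y\ge1-m_y$, and sorting the three scores shows that $-\sum_yp_ym_y(v)\ge c|v|$.

In this proof, polynomials have degree less than $(d+\alpha)/2$. Let $\omega_Q(f)$ be the uniform distance on a cube $Q$ from $f$ to the polynomials. The Bramble–Hilbert lemma, including its fractional form [7], gives for disjoint cubes
$$\sum_Q\omega_Q(f)^2|Q|^{-\alpha/d}\le C\|f\|^2. \tag{25}$$
Fix an integer $M$, to be chosen later. Let $f^0$ minimize $J_0(f)=\sum_{i\le n-M}\psi_{y_i}(f(x_i))+\frac{n\lambda}2\|f\|^2$.

*Step 1: $f^0$ has size $\tau$.* Call a dyadic cube $Q\subset[0,1]^d$ balanced if it contains at most $2n|Q|$ of these $n-M$ observations and
$$-\sum_{x_i\in Q}m_{y_i}(\pi(x_i))\ge cn|Q|\sup_Q|\pi|\quad\text{for all polynomials }\pi .$$
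For small $c$, Bernstein's inequality and a finite net show that this fails with probability at most $Ce^{-c'n|Q|}$.

The unit cube is balanced with probability tending to one. Starting from it, subdivide a cube whenever all its children are balanced. The process stops, because balanced cubes have $n|Q|\ge1/2$. Each final cube is balanced and has an unbalanced child. Hence the sum $\Sigma=\sum_Q(n|Q|)^2|Q|^{\alpha/d}$ over the final cubes has expectation at most $Cnh^\alpha$.

From $J_0(f^0)\le J_0(0)$ and (25),
$$cn\int_{[0,1]^d}|f^0|\le C\sum_Qn|Q|\,\omega_Q(f^0)-\frac{n\lambda}2\|f^0\|^2\le\frac{C\Sigma}{n\lambda}.$$
So for large $n$, $\int_{[0,1]^d}|f^0|\le C\tau$ with probability at least $0.99$, where $C$ does not depend on $M$.

*Step 2: a few added observations change the prediction.* Partition $[0,1]^d$ into congruent cubes of side between $\varepsilon h$ and $2\varepsilon h$, where $\varepsilon\le1/4$. Choose one cube $Q$ uniformly. Draw a test point $X$ and $M$ further training points independently and uniformly in $Q$, and give the training points label 2. Let $\hat f$ be the fit to the enlarged sample, and put $\Delta=\hat f-f^0$.

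With probability at least $0.9$, two things hold. The averages of $|f^0|$ over $Q$ and over the added points are at most $C\tau$. The concentric cube of side $h$ contains at most 100 old points. We work on this event.

Take a bump with values in $[0,1]$, equal to 1 on $Q$, supported in the larger cube, and of squared norm at most $Ch^{-\alpha}$. Use it to raise the margin of class 2 by $t$ on $Q$. By the optimality conditions for $f^0$, this increases $J_0$ by at most $Ct+C_1t^2/\tau$.

Choose $t=M\tau/(4C_1)\to0$. For large $n$, the loss at each added point then falls by exactly $t$. Let $\mathcal G$ be the average of $\psi_2(f^0)-\psi_2(\hat f)$ over the added points. For large $M$, strong convexity of $J_0$ and optimality of $\hat f$ give
$$\frac{n\lambda}2\|\Delta\|^2-M\mathcal G\le-\frac{Mt}2 .$$
Thus $\mathcal G\ge cM\tau$ and $n\lambda\|\Delta\|^2\le2M\mathcal G$. By (25), $\omega_Q(\Delta)\le C\varepsilon^{\alpha/2}\mathcal G$.

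The average of $\Delta_2-\Delta_1$ over the added points is at least $\mathcal G-C\tau$. For small $\varepsilon$ and large $M$, the best polynomial approximation $\pi$ to $\Delta_2-\Delta_1$ on $Q$ therefore has average at least $\mathcal G/2$ over these points.

The space of polynomials has finite dimension. By equivalence of norms and the law of large numbers, there is $c_2>0$ such that the following holds with probability at least $0.9$ when $M$ is large. Every polynomial with positive average over the added points exceeds $c_2$ times its supremum norm on at least a fraction $c_2$ of $Q$.

Markov's inequality gives $|f^0|\le C\tau/c_2$ outside a fraction $c_2/2$ of $Q$. So, on at least a fraction $c_2/2$ of $Q$,
$$\hat f_2-\hat f_1\ge c_2\mathcal G/2-C\varepsilon^{\alpha/2}\mathcal G-C\tau/c_2>0,$$
once $\varepsilon$ is fixed small and $M$ large. Class 1 is therefore rejected at $X$ with probability bounded away from zero.

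*Step 3: change of measure.* Shuffle the enlarged sample. With respect to the original law of the test point and sample, the new law has density
$$\binom{N_2}{M}\Big/\Big\{\binom nM(0.3|Q|)^M\Big\},$$
where $N_2$ counts the observations with label 2 in the cube containing $X$. Since $n|Q|\asymp\varepsilon^d$, its second moment is bounded in $n$. By the Cauchy–Schwarz inequality, class 1 is also rejected with probability bounded away from zero under the original law. Each rejection incurs conditional excess error $0.1$. □
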